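# Replanning Joint Chance Constrained Control Policies: A Sharp 1/e Law for Superquadratic Input Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controller that re-solves a joint chance constrained optimal control problem at every step, always with risk tolerance $\delta$, and applies the first input. The systems are fully actuated, with unbounded inputs, Gaussian noise and a smooth bounded safe set. The input cost is convex and radial, up to a bounded smooth term, and grows between two powers larger than two. As the sampling period $h$ vanishes, the closed-loop failure probability tends to zero for all such systems if and only if $\delta\le 1/e$. For the cost $|u|^p$, $p>2$, the threshold is $(1-1/p)^{p-1}$. Below it, we determine the exact power of $1/h$ at which the mean time to failure grows. Above it, the mean time to failure stays bounded.

## I. Introduction

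A joint chance constraint bounds the probability that a trajectory ever leaves a safe set. Schmid, Fochesato, Li, Sutter and Lygeros [1] solve the resulting finite-horizon problem exactly, using a binary state, a Lagrange multiplier and Dynamic Programming (DP). They observe that the optimal policy abandons trajectories that have become expensive to save, and they name Model Predictive Control (MPC) as a direction for further work.

We ask what safety their policy delivers when it is run as MPC, with the same tolerance $\delta$ at every step. Two effects compete. The risk budget is renewed at every step, so the only immediate guarantee over $k$ steps is a safety of $(1-\delta)^k$. On the other hand, the controller never gets to abandon a trajectory, since every new plan must again be safe with probability $1-\delta$.

Earlier work obtains guarantees by changing the problem. Wang and Gros [2] update the required safety from the previous plan, and Ono [3] bounds the probability of losing feasibility. The follow-up [4] to [1] discourages deliberate failure through a new objective. Patil et al. [5] treat continuous time through the Hamilton–Jacobi–Bellman equation, which they linearize for quadratic input costs. No such linearization is available for the costs considered here.

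Our analysis builds on the boundary profile found by Lasry and Lions [6] for state-constrained diffusions, whose gradient asymptotics are studied in [7]. Those works concern a fixed equation with an infinite boundary penalty. Here time is discrete, and the penalty is a multiplier that changes with the state. Under Assumptions 1 and 2 below, our key results are the following.

1. **Mean time to failure.** For every admissible cost and every $\delta$, an explicit scalar integral gives the mean time to failure up to a factor $h^{o(1)}$. It does not depend on the dimension, the drift, the state costs or the safe set (Theorem 4.1).
2. **A sharp threshold.** If the cost has growth index at most $p$ and $\delta<(1-1/p)^{p-1}$, the failure probability vanishes polynomially in $h$. For the cost $|u|^p$ and any $\delta$ above this threshold, failure is almost certain from initial states near the boundary (Theorem 4.3).
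3. **A universal safety level.** A planned safety of $1-1/e\approx63.2\%$ gives asymptotically perfect safety for every admissible cost, and no lower level does (Corollary 4.4).

Quadratic costs are excluded from these sampled-data results. In a scalar continuous-time model, we show that $\delta\le1/e$ suffices for every differentiable, strictly convex, superlinear cost minimized at zero input (Proposition 4.5).

**Notation.** We write $t^+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $h$. We write $F\asymp G$ if $cG\le F\le CG$. Throughout, $h$ is sufficiently small.

## II. Preliminaries and Problem Formulation

**Sampled-Data Systems.** Let $N\in\mathbb N$ and $h=1/N$. Consider
$$x_{k+1}=x_k+h\big(f(x_k)+u_k\big)+\sqrt h\,w_k,\qquad x_k,u_k\in\mathbb R^d,$$
with independent $w_k\sim\mathcal N(0,I)$. The stage cost is $\ell(x,u)=h\big(L(|u|)+q(x,u)\big)$, the terminal cost is $g$, and the safe set is $\mathcal A$.

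**Assumption 1.** The set $\mathcal A$ is bounded and open, with $C^3$ boundary. The functions $f,q$ are $C^2$ and bounded together with their first two derivatives. The function $g$ is bounded and Borel.

**Assumption 2.** The function $L$ is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $L(0)=L'(0)=0$ and $L'>0$ on $(0,\infty)$. For some $1<a\le b<\infty$,
$$a\le sL''(s)/L'(s)\le b\qquad(s>0).$$

We call $p=b+1$ the growth index. The cost $L(s)=s^p$ with $p>2$ has $a=b=p-1$. Costs such as $|u|^2+|u|^4$ are also covered, since their behaviour near $u=0$ can be absorbed in $q$. Integration gives
$$\kappa^{a+1}\le L(\kappa s)/L(s)\le\kappa^{b+1}\qquad(\kappa\ge1).\tag{1}$$

We fix a $C^3$ function $\rho$ with bounded derivatives such that $\mathcal A=\{\rho>0\}$, $|\rho|\le\frac12$ and $|\nabla\rho|\le1$. We choose it to equal the signed distance to $\partial\mathcal A$ on a strip $\{|\rho|\le r_0\}$, with $r_0<\frac12$.

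**Dynamic Programming.** Fix $\delta\in(0,1)$. The problem of [1], with safety level $\alpha=1-\delta$ and initial state $x$, is
$$\inf_\pi\ \mathbb E^\pi_x\Big[g(x_N)+\sum_{k<N}\ell(x_k,u_k)\Big]\quad\text{subject to}\quad\mathbb P^\pi_x(x_0,\dots,x_N\in\mathcal A)\ge1-\delta.\tag{2}$$
Let $J_n^\lambda(x)$ be the least expected cost over $n\le N$ steps when unsafe trajectories pay a one-time penalty $\lambda\ge0$. With $C_0=\sup|q|+\sup|g|$, we have $-C_0\le J^\lambda_n\le\lambda+C_0$. Outside $\mathcal A$, $J_n^\lambda=\lambda+J_n^0$. For $x\in\mathcal A$,
$$J_N^\lambda(x)=\min_u\big\{\ell(x,u)+G(x+hf(x)+hu)\big\},\qquad G(y)=\mathbb E\,J^\lambda_{N-1}(y+\sqrt h\,w).\tag{3}$$
The function $G$ is smooth and bounded, and $L$ is coercive. Hence the minima in the DP recursion are attained. They define a $\lambda$-optimal policy on the state augmented by the binary variable of [1].

**Problem Formulation.** A *replanning input* at $x\in\mathcal A$ is any minimizer in (3) for any maximizer $\lambda\ge0$ of the concave dual function
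$$Q_x(\lambda)=J_N^\lambda(x)-\lambda\delta.$$
We show below that (2) is strictly feasible. Mixed policies have a convex performance set, so strong duality holds. The first input of every optimal mixed policy for (2) is therefore almost surely a replanning input.

The closed loop applies a replanning input at every step, with ties broken by any causal rule. We study the failure time $\tau=\min\{k:x_k\notin\mathcal A\}$, which is $h\tau$ in physical time.

## III. Optimal Inputs near the Boundary

### A. The Boundary Profile

Let $H(y)=\sup_{s\ge0}(sy-L(s))$, so that $H'=(L')^{-1}$. Assumption 2 gives
$$\frac1b\le\frac{yH''(y)}{H'(y)}\le\frac1a,\qquad 1+\frac1b\le\frac{yH'(y)}{H(y)}\le1+\frac1a.\tag{4}$$
For $s>0$, define $Y$, $\Phi$ and $\Lambda$ by
$$s=\int_{Y(s)}^\infty\frac{dz}{2H(z)},\qquad\Phi(s)=\int_s^\infty Y(z)\,dz,\qquad\Lambda_s=s^2L(1/s).$$
Then $\Phi'=-Y$ and $\Phi''=2H(Y)$.

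By (4), $s\asymp Y/H(Y)\asymp1/H'(Y)$, and so $Y(s)\asymp L'(1/s)$. Since $a>1$, the integral defining $\Phi$ converges, and
$$H'(Y(s))\asymp1/s,\qquad|\Phi^{(i)}(s)|\asymp\Lambda_s\,s^{-i}\quad(i=0,1,2,3).\tag{5}$$
By (1), $\kappa^{a-1}\le\Lambda_{s/\kappa}/\Lambda_s\le\kappa^{b-1}$ for $\kappa\ge1$. In particular $\Lambda_s\to\infty$ as $s\to0$. This is why we need superquadratic growth: the cost of escaping from near the boundary then dominates all other costs.

For $r>0$, the ratio
$$R_r(\zeta)=\frac{Y(r+\zeta)}{Y(\zeta)}=\exp\Big(-\int_\zeta^{r+\zeta}\frac{2H(Y(z))}{Y(z)}\,dz\Big)$$
satisfies $-\ln R_r(\zeta)\asymp\ln(1+r/\zeta)$. By (4), it is strictly increasing in $\zeta$, with $R_r'(\zeta)\asymp1/r$ for $\zeta\asymp r$. Hence $R_r(\zeta_r)=\delta$ for a unique $\zeta_r$, and $\zeta_r\asymp r$.

Put $\beta(r)=H'(Y(r+\zeta_r))$. Equivalently,
$$\beta(r)=H'(y),\qquad\text{where}\quad r=\int_y^{y/\delta}\frac{dz}{2H(z)}.\tag{6}$$
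From (4)–(6), $\beta(r)\asymp1/r$ and $|\beta'(r)|\le C/r^2$. We will show that $\beta(r)$ is asymptotically the size of the replanning input at distance $r$ from the boundary.

For a function $F$ on $\mathbb R$, write
$$\mathcal DF=\mathbb E\,F\big(\rho(x+hf(x)+hu+\sqrt h\,w)\big)-F(\rho(x)).$$

**Lemma 3.1 (One-Step Expansion).** Fix $C_1$ and $m$. There is $M$ such that the following holds whenever $M\sqrt h\le s\le2$ and $|u|\le C_1/s$. Suppose that $F$ is $C^3$ on $\{|t-\rho(x)|\le s/2\}$, with $|F^{(i)}|\le Bs^{-i}$ there for $i=1,2,3$. Suppose also that for all $t$,
$$|F(t)-F(\rho(x))|\le B\big((s+|t-\rho(x)|)/\sqrt h\big)^m.$$
Then, with derivatives evaluated at $\rho(x)$ and $x$,
$$\mathcal DF=h\Big[F'\,\nabla\rho\cdot u+\tfrac12F''|\nabla\rho|^2+O\big(Bs^{-2}(s+\sqrt h/s)\big)\Big].$$

*Proof.* For large $M$, $h|f+u|\le s/4$. On the ball of radius $s/2$ about $x$, the $i$-th derivatives of $F\circ\rho$ are $O(Bs^{-i})$. On the event $\sqrt h|w|\le s/4$, the second-order Taylor expansion therefore has expected remainder $O(Bh^{3/2}s^{-3})$. By the growth condition and Gaussian tails, the complementary event contributes no more. The terms $hF'\nabla\rho\cdot f$ and $\frac h2F'\operatorname{tr}\nabla^2\rho$ are $O(hB/s)$. The term quadratic in the drift is $O(Bh^2s^{-4})$. ∎

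### B. The Value Function

**Lemma 3.2 (Value Asymptotics).**

(a) For $\varepsilon\in(0,1]$ there are $M_\varepsilon,C_\varepsilon$ such that, for $M_\varepsilon\sqrt h\le\zeta\le1$, $n\le N$ and all $x$,
$$J_n^{\Phi(\zeta)}(x)\le(1+\varepsilon)\Phi(\rho(x)^++\zeta)+C_\varepsilon.$$

(b) Fix $K\ge1$. As $r\to0$ and $h/r^2\to0$,
$$J_n^{\Phi(\zeta)}(x)=\Phi(\rho(x)^++\zeta)+o(\Lambda_r),$$
uniformly in $x$, $n\in\{N-1,N\}$ and $\zeta\in[r/K,Kr]$.

*Proof.* Put $\lambda=\Phi(\zeta)$. Both claims are immediate for $x\notin\mathcal A$.

(a) Let $F(t)=\Phi(\max\{t,-\zeta/2\}+\zeta)$ and $s=\rho(x)+\zeta$. Apply $u=H'(Y(s))\nabla\rho(x)$ until failure, and zero afterwards. Lemma 3.1 applies with $B=C\Lambda_s$.

In the strip, $L(|u|)=YH'(Y)-H(Y)\asymp L(1/s)$. Thus
$$hL(|u|)+(1+\varepsilon)\mathcal DF\le hL(1/s)\big[-c\varepsilon+C(s+\sqrt h/s)\big].$$
For large $M_\varepsilon$, the right side is negative whenever $s$ is below a constant depending on $\varepsilon$. For all other $s$, the left side is at most $C_\varepsilon h$. Sum until failure or time $n$. The claim follows because $F\ge0$ everywhere and $F\ge\lambda$ at failure.

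(b) The upper bound follows from (a). For the lower bound, fix $\varepsilon<1/(2K)$ and let $F(t)=\Phi(\max\{t,-\varepsilon r\}+\zeta)$. Then $0\le F\le\lambda+C\varepsilon\Lambda_r$, and $F$ has Lipschitz constant $C\Lambda_r/r$, with $C$ independent of $\varepsilon$.

Let $\kappa\in[\varepsilon,1-\varepsilon]$ and $x\in\mathcal A$. By (1) and the Lipschitz bound, $hL(|u|)+\kappa\mathcal DF$ exceeds its value at $u=0$ once $|u|>C/r$. For the remaining inputs, apply Lemma 3.1 with $s=\varepsilon r$ and use $H(\kappa Y)\le\kappa^{1+1/b}H(Y)$. With $Y=Y(\rho(x)+\zeta)$, this gives
$$\inf_u\{hL(|u|)+\kappa\mathcal DF\}\ge h\big[(\kappa-\kappa^{1+1/b})H(Y)-o(L(1/r))\big].$$
The inequality also holds outside the strip, where $H(Y)=O(1)$.

If $F(\rho(x))>\varepsilon\Lambda_r$, then $\rho(x)+\zeta\le C_\varepsilon r$ by (5). Consequently, for every $u$,
$$hL(|u|)+\kappa\mathcal DF\ge hL(1/r)\big[c_\varepsilon\mathbb 1_{\{F>\varepsilon\Lambda_r\}}-o(1)\big].\tag{7}$$

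Let $\kappa_j$ decrease linearly from $1-\varepsilon$ to $\varepsilon$ over $n'=\lceil Rr^2/h\rceil$ steps, and put
$$\Psi_j=\kappa_j\big(F(\rho(x_j))-\varepsilon\Lambda_r\big).$$
The change in $\kappa_j$ lowers $\Psi_j$ by at most $(C/R)\,hL(1/r)\mathbb 1_{\{F>\varepsilon\Lambda_r\}}$ per step. For a large constant $R=R(\varepsilon)$, this loss is absorbed by (7). Also $n'\le N-1$ for small $r$.

Take any policy, and let $\sigma$ be the minimum of $n'$ and its failure time. Summing (7) yields
$$\mathbb E\Big[\sum_{j<\sigma}hL(|u_j|)+\Psi_\sigma\Big]\ge\Psi_0-o(\Lambda_r).$$
Here $\Psi_\sigma\le\lambda\mathbb 1_{\{x_\sigma\notin\mathcal A\}}+C\varepsilon\Lambda_r$ and $\Psi_0\ge\Phi(\rho(x)+\zeta)-C\varepsilon\Lambda_r$. The omitted costs total at least $-C_0=-o(\Lambda_r)$. Letting $\varepsilon\to0$ completes the proof. ∎

Inputs depend on the gradient of $G$, which convergence of values alone does not control. The next lemma closes this gap. It adapts the trajectory-shifting argument commonly used to prove semiconcavity [8] to a discontinuous penalty.

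**Lemma 3.3 (One-Sided Smoothness).** Fix $K$. Let $\sqrt h\le r\le\min\{\rho(x),r_0\}$ and $\lambda\le K\Lambda_r$. Then $\tilde G(\xi)=G(x+r\xi)/\Lambda_r$ satisfies
$$\tilde G(y+z)\le\tilde G(y)+\nabla\tilde G(y)\cdot z+C|z|^{4/3}\qquad(|y|,|z|\le\tfrac18).\tag{8}$$

*Proof.* Rescale states by $\xi_j=(x_j-x)/r$, inputs by $v_j=ru_j$, and costs by $1/\Lambda_r$. The step size becomes $\eta=h/r^2\le1$. The open unit ball is safe, the penalty is at most $K$, and $|\tilde G|\le C$.

The new drift $\tilde f$ is bounded in $C^2$. The new stage cost is $\eta\tilde\ell(\xi,v)$, with input part $\tilde L(|v|)=L(|v|/r)/L(1/r)$. By Assumption 2, $|v|^2\le1+\tilde L(|v|)$. Moreover, the first two derivatives of $\tilde\ell$ are at most $C(1+\tilde L(|v|))$ within any fixed distance of $v$.

We first show that
$$\tilde G(y+z)+\tilde G(y-z)-2\tilde G(y)\le C|z|^{4/3}\qquad(|y|,|z|\le\tfrac14).\tag{9}$$
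Gaussian smoothing gives $\|\nabla^2\tilde G\|\le C/\eta$, which settles the case $|z|\le\eta^3$. Otherwise put $s=|z|^{1/3}$ and $n=\lfloor s/\eta\rfloor$. Then $s/2\le n\eta\le s$ and $n\le N-1$.

Run the $\lambda$-optimal policy for $N-1$ steps from $\xi_0=y+\sqrt\eta\,w$, and let $\mathcal E=\sum_j\eta\tilde L(|v_j|)$. At every time, comparison with zero inputs bounds the conditional expectation of the remainder of this sum by $C$. Expanding $\mathcal E^4$ over ordered indices and conditioning successively gives $\mathbb E\,\mathcal E^4\le4!\,C^4$.

Since $\sum_{j<n}\eta|v_j|\le\sqrt{s(1+\mathcal E)}$, Doob's inequality for the noise yields
$$\mathbb E\max_{j\le n}|\xi_j-y|^8\le Cs^4.\tag{10}$$

Consider the shifted trajectories $\xi_j^\pm=\xi_j\pm(1-j/n)^+z$. They are generated, with the same noise, by the causal inputs
$$v_j^\pm=v_j\mp\frac z{n\eta}+\tilde f(\xi_j)-\tilde f(\xi_j^\pm)\quad(j<n),\qquad v_j^\pm=v_j\quad(j\ge n).$$
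The two displacements of $(\xi_j,v_j)$ have size at most $C|z|/s$, and their sum has size at most $C|z|^2$. The second difference of the total stage cost is therefore at most $C(1+\mathcal E)|z|^2/s^2$.

The terminal costs agree. The penalties agree unless $\max_{j\le n}|\xi_j-y|\ge\frac12$, which has probability at most $Cs^4$ by (10). Hence the left side of (9) is at most $C(|z|^2/s^2+s^4)\le C|z|^{4/3}$.

Finally, let $\phi(t)=(\tilde G(y+tz)-\tilde G(y))/t$. By (9), $\phi(2t)-\phi(t)\le Ct^{1/3}|z|^{4/3}$ for $t\le\frac12$. Summing over $t=2^{-i}$ gives (8). ∎

### C. Multipliers and Inputs

**Proposition 3.4 (Replanning Inputs).** Problem (2) is strictly feasible at every $x\in\mathcal A$, and replanning inputs exist. Every replanning input $u$ satisfies:

(a) $|u|\le C/\max\{\rho(x),\sqrt h\}$.

(b) $u=\beta(r)\nabla\rho(x)+o(1/r)$, uniformly as $r=\rho(x)\to0$ and $h/r^2\to0$.

*Proof.* (a) Suppose that $M\sqrt h\le r\le\min\{\rho(x),r_0\}$. Apply Lemma 3.2(a) with $\varepsilon=1$ and $\zeta=r/K$. It shows that the $\Phi(\zeta)$-optimal policy has cost at most $C\Phi(r)$ and failure probability at most $C\Phi(r)/\Phi(r/K)$. Choose $K$ to make the latter at most $\delta/4$, and take $M=KM_1$.

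If $0<\rho(x)<M\sqrt h$, one inward input of size $C/\sqrt h$ reaches $\{\rho\ge M\sqrt h\}$ with probability at least $1-\delta/4$. Its cost is $O(\Lambda_{\sqrt h})$. Continue with the preceding policy if this succeeds, and with zero inputs otherwise.

Thus, with $r=\min\{\max\{\rho(x),M\sqrt h\},r_0\}$, some policy has cost at most $C\Lambda_r$ and failure probability at most $\delta/2$. This gives $Q_x(\lambda)\le C\Lambda_r-\lambda\delta/2$, whereas $Q_x(0)\ge-C_0$. Dual maximizers therefore exist and satisfy $\lambda\le C\Lambda_r$.

Comparison with $u=0$ in (3) gives $hL(|u|)\le C\Lambda_{\sqrt h}$, so $|u|\le C/\sqrt h$. This proves (a) when $\rho(x)/\sqrt h$ is bounded. The first-order condition in (3) is
$$L'(|u|)\frac u{|u|}+\nabla_uq(x,u)=-\frac{\Lambda_r}r\nabla\tilde G(y),\qquad y=\frac{h(f(x)+u)}r=O(\sqrt h/r),\tag{11}$$
where the first term is zero if $u=0$. When $\rho(x)/\sqrt h$ is large, Lemma 3.3 applies and $|y|\le\frac18$. Taking $z$ of length $\frac18$ opposite to the gradient in (8) gives $|\nabla\tilde G(y)|\le C$. Since $\Lambda_r/r\asymp L'(1/r)$, equation (11) yields $|u|\le C/r$.

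(b) By Lemma 3.2(b), uniformly for $\zeta\asymp r$,
$$Q_x(\Phi(\zeta))=\Phi(r+\zeta)-\delta\Phi(\zeta)+o(\Lambda_r).$$
The main term has derivative $Y(\zeta)(\delta-R_r(\zeta))$ in $\zeta$. For small fixed $\varepsilon$, its values at $\zeta_r\pm\varepsilon r$ therefore lie at least $c\varepsilon^2\Lambda_r$ below its value at $\zeta_r$. Since $Q_x$ is concave and $\Phi$ is monotone, every dual maximizer has the form $\Phi(\zeta_r+o(r))$.

Let $\nu=\nabla\rho(x)$. Applying Lemma 3.2(b) again gives $\tilde G=\varphi+o(1)$ uniformly on $|\xi|\le\frac14$, where
$$\varphi(\xi)=\Phi(r+\zeta_r+r\,\nu\cdot\xi)/\Lambda_r.$$
The Hessian of $\varphi$ is bounded by (5).

In (8), take $z$ of length $t$ opposite to $\nabla\tilde G(y)-\nabla\varphi(0)$. As $y\to0$, we obtain
$$|\nabla\tilde G(y)-\nabla\varphi(0)|\le o(1)/t+Ct^{1/3}.$$
Since $t\le\frac18$ is arbitrary, the left side tends to zero. Now (11) reads $L'(|u|)u/|u|=Y(r+\zeta_r)(\nu+o(1))$, and (4) gives the claim. ∎

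We record one consequence of (a). For fixed $M$, if $0<\rho(x_k)<M\sqrt h$, the conditional mean of $x_{k+1}$ lies within $C\sqrt h$ of a ball of radius $\sqrt h$ outside $\mathcal A$. Hence
$$\mathbb P(x_{k+1}\notin\mathcal A\mid\text{past})\ge c_M>0.\tag{12}$$

## IV. Closed-Loop Safety

### A. Mean Time to Failure

Define
$$W(z)=\exp\int_z^12\beta(t)\,dt,\qquad S(r)=\int_r^1W(z)\,dz.$$
Up to sign, $S$ is the scale function of a scalar diffusion with drift $\beta$. It depends only on $L$ and $\delta$.

**Theorem 4.1 (Mean Time to Failure).** Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$ and $x_0\in\mathcal A$. As $h\to0$,
$$\mathbb E[h\tau]=h^{o(1)}S(\sqrt h),\qquad\mathbb P(h\tau\le T)\le(1+T)\frac{h^{o(1)}}{S(\sqrt h)}.$$
The $o(1)$ terms are uniform in $T\ge0$ and in the tie-breaking rule.

*Proof.* For real $\varepsilon\ne0$, let
$$F_\varepsilon(t)=\int_{\max\{t,\sqrt h\}}^1z^\varepsilon W(z)\,dz\qquad(t\le1),$$
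and set $F_\varepsilon(t)=0$ for $t>1$. By the bounds on $\beta$ and $\beta'$, Lemma 3.1 applies with $s=\rho(x)$ and $B=Cs^{1+\varepsilon}W(s)$. Together with Proposition 3.4, it gives
$$\mathcal DF_\varepsilon=h\,s^{\varepsilon-1}W(s)\big(-\varepsilon/2+o(1)\big)\qquad(s\to0,\ h/s^2\to0).$$
Choose $M$ large and $r_1$ small so that $\mathcal DF_\varepsilon$ has the sign of $-\varepsilon$ on the layer
$$\mathcal L=\{M\sqrt h\le\rho\le r_1\}.$$
Lemma 3.1 for $F(t)=t^2$ lets us also arrange that $\rho^2$ has expected increment at least $h/2$ on $\mathcal L$.

*Failure is not too early.* Take $\varepsilon>0$, and let $\sigma\le\tau$ be the first time at which $\rho(x_k)<M\sqrt h$. On $\{\rho>r_1\}$ we have $\mathcal DF_\varepsilon\le Ch$. Hence, for every $n$,
$$F_\varepsilon(M\sqrt h)\,\mathbb P(\sigma\le n)\le F_\varepsilon(\rho(x_0))+Ch\,\mathbb E\min\{\sigma,n\}.$$
Since $\beta(z)\asymp1/z$, we have $F_\varepsilon(M\sqrt h)\ge ch^{\varepsilon/2}S(\sqrt h)$. As $\varepsilon$ is arbitrary, this proves the probability bound.

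Letting $n\to\infty$ gives $\mathbb E[h\tau]\ge ch^{\varepsilon/2}S(\sqrt h)-C$. Also $\mathbb E[h\tau]\ge c$, because the inputs are bounded near $x_0$. Together these give $\mathbb E[h\tau]\ge ch^{\varepsilon/2}S(\sqrt h)$.

*Failure is not too late.* Take $\varepsilon<0$. Divide the trajectory up to failure into cycles of three phases.

1. Wait until $\rho\le r_1/2$. During this phase the drift is bounded by some $C$. In each unit of time, with fixed positive probability, the accumulated noise exceeds $C+\operatorname{diam}\mathcal A$ and ends the phase. Its expected duration is therefore bounded.
2. If the state is in $\mathcal L$, wait until it leaves. The drift of $\rho^2$ bounds the expected duration. Since $F_\varepsilon(\rho)$ is a bounded submartingale during this phase, the exit is into $\{\rho<M\sqrt h\}$ with probability at least
$$\big(F_\varepsilon(r_1/2)-F_\varepsilon(r_1)\big)/F_\varepsilon(\sqrt h).$$
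3. If now $0<\rho<M\sqrt h$, take one more step. By (12), it fails with probability at least $c_M$.

Given the past, each cycle has expected physical duration at most $C$ and ends in failure with probability at least $c/F_\varepsilon(\sqrt h)$. Thus, uniformly in $x_0$,
$$\mathbb E[h\tau]\le CF_\varepsilon(\sqrt h)\le Ch^{\varepsilon/2}S(\sqrt h).\tag{13}$$
Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

### B. The Threshold

The integral $S(r)$ diverges as $r\to0$ if $2\beta(r)\ge1/r$. For a general cost, the product $r\beta(r)$ can oscillate across scales. We therefore bound it on average.

**Lemma 4.2 (Averaging over Scales).** Let $\delta<(1+1/b)^{-b}$, and put
$$\theta=a\big(1-\delta^{1/a}\big)\Big(1-\frac1{b(\delta^{-1/b}-1)}\Big).\tag{14}$$
Then $\theta>0$, and $S(r)\ge cr^{-\theta}$ for $r\le\frac12$.

*Proof.* Put
$$\Delta=\ln(1/\delta),\qquad\mu(t)=e^{-t}H(e^t),\qquad\omega(t)=1-\frac{\mu(t)}{\mu(t+\Delta)}.$$
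By (4), $1/b\le\mu'/\mu\le1/a$. With $y=e^t$, equation (6) becomes
$$r(t)=\int_t^{t+\Delta}\frac{ds}{2\mu(s)},\qquad\beta(r(t))=\mu(t)+\mu'(t),\qquad r'(t)=-\frac{\omega(t)}{2\mu(t)}.$$
Changing variables gives
$$\ln W(r(t))=\text{const}+\ln\mu(t)+\int_0^t\omega(s)\,ds-\int_0^t\frac{\mu'(z)}{\mu(z+\Delta)}\,dz.\tag{15}$$

To compare the two integrals, write $\omega(s)=\int_s^{s+\Delta}\mu'(z)\,dz\big/\mu(s+\Delta)$ and exchange the order of integration. For $t\ge\Delta$,
$$\int_0^t\omega\ \ge\int_\Delta^t\mu'(z)\int_{z-\Delta}^z\frac{ds}{\mu(s+\Delta)}\,dz\ \ge\ \Gamma\int_\Delta^t\frac{\mu'(z)}{\mu(z+\Delta)}\,dz,\tag{16}$$
where
$$\Gamma=\int_0^\Delta e^{v/b}\,dv=b(\delta^{-1/b}-1).$$
The last step of (16) uses $\mu(z+\Delta)\ge e^{(z-s)/b}\mu(s+\Delta)$. The hypothesis on $\delta$ says exactly that $\Gamma>1$, so $\theta>0$.

Next, $\ln\mu(s+\Delta)-\ln\mu(s)$ lies in $[0,\Delta/a]$. Concavity of $v\mapsto1-e^{-v}$ gives
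$$\omega(s)\ge\frac{a(1-\delta^{1/a})}\Delta\big(\ln\mu(s+\Delta)-\ln\mu(s)\big).$$
Integrating, $\int_0^t\omega\ge a(1-\delta^{1/a})\ln\mu(t)-C$. With (15) and (16), we obtain
$$\ln W(r(t))\ge\ln\mu(t)+(1-1/\Gamma)\int_0^t\omega-C\ge(1+\theta)\ln\mu(t)-C.$$
Since $\mu(t)\asymp1/r(t)$, it follows that $W(r)\ge cr^{-1-\theta}$. Integration gives the claim. ∎

**Theorem 4.3 (Sharp Threshold).** Let Assumptions 1 and 2 hold, let $x_0\in\mathcal A$, and put $p=b+1$ and $\delta_p=(1-1/p)^{p-1}$.

(a) If $\delta<\delta_p$, then with $\theta>0$ from (14),
$$\mathbb E[h\tau]\ge h^{-\theta/2+o(1)},\qquad\mathbb P(h\tau\le T)\le(1+T)\,h^{\theta/2+o(1)}.$$

For $L(s)=s^p$, with $a=b$, formula (14) reduces to $\theta=p-1-p\,\delta^{1/(p-1)}$, and the following hold.

(b) If $\delta\le\delta_p$, then $\mathbb E[h\tau]=h^{-\theta/2+o(1)}$.

(c) If $\delta>\delta_p$, then $\theta<0$. For each $\gamma\in(0,-\theta)$ there is $C$ such that, for all small $h$ and all $x_0\in\mathcal A$,
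$$\mathbb P(\tau>N)\le\mathbb E[h\tau]\le C\big(\operatorname{dist}(x_0,\partial\mathcal A)+\sqrt h\big)^\gamma.$$

*Proof.* Part (a) combines Theorem 4.1 and Lemma 4.2. For $L(s)=s^p$, equation (6) gives
$$2r\beta(r)=p\big(1-\delta^{1/(p-1)}\big)=1+\theta.$$
Thus $W(r)=r^{-1-\theta}$, and Theorem 4.1 gives (b).

For (c), the quantity $F_{-\gamma}(\sqrt h)$ is bounded in $h$. By (13), the expected remaining time to failure is therefore at most $C$ from every safe state.

Let $\Psi=\max\{\rho,\sqrt h\}^\gamma+Kh^{\gamma/2}$ on $\mathcal A$, and $\Psi=0$ elsewhere. Lemma 3.1 and Proposition 3.4 bound its expected increment by
$$h\gamma\rho^{\gamma-2}\big((\theta+\gamma)/2+o(1)\big)\qquad(\rho\to0,\ h/\rho^2\to0).$$
This is at most $-ch$ on a layer $\{M\sqrt h\le\rho\le r_1\}$ that does not depend on $K$.

If $0<\rho<M\sqrt h$, then (12) bounds the expected increment by $(C-c_MK)h^{\gamma/2}$. This is at most $-h$ for large $K$.

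Let $\sigma$ be the first time at which the state is unsafe or has $\rho>r_1$. Optional stopping gives
$$c\,\mathbb E[h\sigma]+r_1^\gamma\,\mathbb P(\sigma<\tau)\le\Psi(x_0).$$
Hence $\mathbb E[h\tau]\le\mathbb E[h\sigma]+C\,\mathbb P(\sigma<\tau)\le C\Psi(x_0)$. The first inequality in (c) is Markov's inequality. ∎

**Corollary 4.4 (The $1/e$ Law).** For $\delta\in(0,1)$, the following are equivalent.

1. $\delta\le1/e$.
2. For every system satisfying Assumptions 1 and 2, every $x_0\in\mathcal A$ and every $T<\infty$, we have $\mathbb P(h\tau\le T)\to0$ as $h\to0$.

*Proof.* The thresholds $\delta_p$ decrease strictly to $1/e$ as $p\to\infty$. If $\delta\le1/e$, Theorem 4.3(a) applies to every such system. Otherwise choose $p>2$ with $\delta_p<\delta$, take $L(s)=s^p$, and apply Theorem 4.3(c) with $x_0$ close to the boundary. ∎

### C. Costs without Power Bounds

In a scalar continuous-time model, the constant $1/e$ does not require the power bounds of Assumption 2. Consider
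$$dX=(1+u)\,dt+dB,\qquad u\ge0,$$
where $B$ is a Brownian motion, and let $\tau$ be the hitting time of $0$. A plan minimizes $\mathbb E\int_0^\tau L(u)\,dt$ subject to $\mathbb P(\tau<\infty)\le\delta$. The *replanned diffusion* uses, at each $x>0$, the initial input of the optimal feedback computed from $x$.

**Proposition 4.5 (General Convex Costs).** Let $L$ be $C^1$ and strictly convex on $[0,\infty)$, with $L(0)=L'(0)=0$ and $L'(s)\to\infty$. If $\delta\le1/e$, the replanned diffusion almost surely never reaches $0$.

*Proof.* Redefine $H(y)=y+\sup_{s\ge0}(sy-L(s))$, and define $\Delta,\mu,\omega,r(t)$ as in Lemma 4.2. Now $\mu$ increases strictly from $1$ to $\infty$, so $r(t)$ decreases from $\Delta/2$ to $0$.

Let $y(\cdot)$ solve $y'=-2H(y)$ with $y(0)>0$, and put $j(x)=\int_x^\infty y$. The function $j$ is bounded, vanishes at infinity, and satisfies
$$\tfrac12j''+\min_{u\ge0}\{L(u)+(1+u)j'\}=0.$$
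Every surviving path tends to infinity. Itô's formula therefore shows that the total drift $H'(y(\cdot))$ is optimal for the penalty $j(0)$.

Since $\frac12y''+H'(y)y'=0$, this feedback fails from $x$ with probability $y(x)/y(0)$. Setting this equal to $\delta$ shows that the replanned drift is given by (6) for $x<\Delta/2$. For $x\ge\Delta/2$, zero input is feasible and optimal.

Identity (15) remains valid near $r=0$. Monotonicity of $\mu$ alone gives (16) with $\Gamma=\Delta\ge1$. Hence $W(r(t))\ge c\mu(t)$ for large $t$, and
$$\int_{0}W(r)\,dr\ge c\int^\infty\omega(t)\,dt.$$

Suppose the right side were finite. Then $\sum_n\omega(t+n\Delta)<\infty$ for some $t$. The products
$$\frac{\mu(t)}{\mu(t+n\Delta)}=\prod_{i<n}\big(1-\omega(t+i\Delta)\big)$$
would have a positive limit, contradicting $\mu\to\infty$. The scale function is thus unbounded at $0$, so $0$ is not reached [9, Sec. 5.5]. ∎

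## V. Numerical Example

The table evaluates $\theta$ for the cost $|u|^p$ at the three safety levels used in the experiments of [1]. The entries come from the formula in Theorem 4.3, and no simulation is involved. A positive entry means that the mean time to failure grows as $h^{-\theta/2+o(1)}$. A negative entry means that it stays bounded.

| $p$ | critical safety $1-\delta_p$ | $\alpha=0.6$ | $\alpha=0.75$ | $\alpha=0.9$ |
|---|---|---|---|---|
| 3 | 0.556 | 0.10 | 0.50 | 1.05 |
| 4 | 0.578 | 0.05 | 0.48 | 1.14 |
| 8 | 0.607 | −0.02 | 0.44 | 1.24 |

At $\alpha=0.6$, every plan has safety at least $60\%$, whatever the cost. In the limit $h\to0$, the closed loop is perfectly safe for $p=4$. For $p=8$, its safety over one horizon is arbitrarily small from initial states close enough to the boundary. Both exponents are small, so the contrast appears only at very fine scales.

## VI. Conclusions and Future Works

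Under fast replanning, the tolerance in a joint chance constraint no longer describes the probability of failure. For the systems studied here, it determines the exponent with which the mean time to failure depends on the sampling period. That exponent is positive for every admissible cost exactly when $\delta\le1/e$.

Unbounded inputs are essential. With a fixed input bound and a bounded safe set, every controller fails at a rate bounded away from zero. Our sampled-data analysis does not cover quadratic or slower cost growth, underactuated dynamics, or safe sets with corners. At the threshold $\delta=\delta_p$ for the cost $|u|^p$, we show only that the mean time to failure is $h^{o(1)}$. The form of $S$ suggests logarithmic growth there, which we have not proved.
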